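\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The exact condition for consistency of a kernel independence test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency of a test based on the Hilbert-Schmidt Independence Criterion (HSIC) is normally proved by showing that the population HSIC vanishes only at independence. For bounded kernels, this holds when both marginal kernels are characteristic. We consider arbitrary kernels $k$ and $l$, and distributions for which $\E k(X,X)$ and $\E l(Y,Y)$ are finite. We prove that the HSIC permutation test is consistent against all such alternatives if and only if each kernel is characteristic to the distributions having this finite moment. The usual proof is unavailable: such kernels can give zero HSIC for dependent variables, and we find the exact moment condition that excludes this. The test detects the remaining alternatives through the size of its fluctuations. The corresponding consistency statement is false for moments of every other order.
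\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be random variables on domains $\cX$ and $\cY$, equipped with kernels $k$ and $l$. The HSIC \cite{GBSS} is the squared norm of the covariance operator $C_{YX}$ between their features. Gretton \cite[Theorem 2]{Gretton}, adapting an argument of Lyons \cite{Lyons}, showed that $C_{YX}=0$ implies independence when $k$ and $l$ are characteristic, translation invariant $c_0$-kernels. Szab\'o and Sriperumbudur \cite[Theorem 3]{SS} extended this to bounded characteristic kernels on second-countable spaces, and proved a converse. Consistency of the permutation test is then derived from $C_{YX}\neq0$ \cite{RSS}.

An unbounded kernel embeds only some distributions, and there is a characteristic property for each moment class \cite{SSGF,CKS}. The standard class for HSIC and distance covariance is given by $\E k(X,X)<\infty$. A kernel is characteristic to this class exactly when the semimetric that it induces has strong negative type \cite[Proposition 29]{SSGF}. For such kernels, the implication from $C_{YX}=0$ to independence is known under three additional hypotheses. Lyons \cite[Theorem 3.11]{Lyons} assumes the triangle inequality. Guella \cite[Corollary 3.11]{Guella} considers joint distributions that integrate the product of the two semimetrics. Diz-Castro, Febrero-Bande and Gonz\'alez-Manteiga \cite[Proposition 2]{DFG} assume that the kernels are characteristic to the larger class of all distributions with a Pettis mean embedding.

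We show that none of these hypotheses is needed for consistency. On the standard class, the permutation test is consistent against all alternatives if and only if both kernels are characteristic to that class (Theorem \ref{thm:test}). This holds even though the implication from $C_{YX}=0$ to independence is false in this generality. We determine exactly which joint distributions of $k(X,X)$ and $l(Y,Y)$ guarantee the implication (Theorem \ref{thm:operator}). In particular, moments of order $3/2$ suffice, and no lower order does. We also show that the standard class is the only moment class on which characteristic kernels always give a consistent test (Theorem \ref{thm:exponent}), and we extend the consistency result to several variables (Theorem \ref{thm:several}).

\section{Results}

The domains are measurable spaces, and products carry the product $\sigma$-algebra. The reproducing kernel Hilbert spaces $\cF$ of $k$ and $\cG$ of $l$ are assumed separable, with measurable feature maps $\phi$ and $\psi$. Thus $\|\phi(x)\|^2=k(x,x)$. We use Bochner integrals, the convention $(a\otimes b)c=\langle b,c\rangle a$, and the Hilbert-Schmidt norm on tensors.

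For $r\ge1$, let $\cP_r(k)$ be the set of probability measures $P$ with $\int\|\phi\|^r\,dP<\infty$. We call $k$ \emph{$r$-characteristic} if $P\mapsto\int\phi\,dP$ is injective on $\cP_r(k)$. By the Jordan decomposition, this is equivalent to the implication
\begin{equation}\label{eq:inj}
\int\|\phi\|^r\,d|\nu|<\infty\quad\text{and}\quad\int\phi\,d\nu=0\qquad\Longrightarrow\qquad\nu=0
\end{equation}
for all finite signed measures with $\nu(\cX)=0$. We call $k$ \emph{$r$-injective} if \eqref{eq:inj} holds for all finite signed measures. Both properties become weaker as $r$ grows, and neither depends on $r$ when $k$ is bounded. The standard class is $\cP_2(k)$.

Write $\mu_X=\E\phi(X)$, $\mu_Y=\E\psi(Y)$ and $\theta=P_{XY}-P_XP_Y$. When $\|\phi(X)\|$, $\|\psi(Y)\|$ and their product are integrable, the covariance operator is
\[
C_{YX}=\int\psi(y)\otimes\phi(x)\,d\theta(x,y).
\]

Our first result supplies the counterexamples. It gives two feature maps, each of which determines measures, but which are uncorrelated when applied to variables with a common component.

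\begin{prop}[Uncorrelated injective embeddings]\label{prop:construction}
Let $Z$ take values in a locally compact Polish space $\cZ$. For $i=1,2$, let $r_i\ge1$, let $0<a_i\le d_i$ be continuous functions on $\cZ$, and put $u_i=1+d_i^{r_i}$. With all functions evaluated at $Z$, assume
\[
\E u_1+\E u_2+\E[a_1a_2]<\infty,\qquad \E[u_1a_2]=\E[a_1u_2]=\infty.
\]
Let $X=(Z,e_1)$ and $Y=(Z,e_2)$, where $e_1,e_2$ are uniform random signs and $Z,e_1,e_2$ are independent. Then $X$ and $Y$ are dependent, and there are continuous kernels $k,l$ on $\cZ\times\{-1,1\}$ such that:
\begin{enumerate}
\item $k$ is $r_1$-injective and $l$ is $r_2$-injective;
\item $\|\phi(z,e)\|=d_1(z)$ and $\|\psi(z,e)\|=d_2(z)$;
\item $\Phi_1(Z):=\E[\phi(X)\mid Z]$ and $\Phi_2(Z):=\E[\psi(Y)\mid Z]$ satisfy $\|\Phi_i\|\le a_i/2$ and $\E[\Phi_2\otimes\Phi_1]=\E\Phi_2\otimes\E\Phi_1$.
\end{enumerate}
In particular, $C_{YX}=0$ if $\E[d_1d_2]<\infty$.
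\end{prop}

\begin{proof}
The infinite expectations show that $Z$ is not almost surely constant, so $X$ and $Y$ are dependent. Write $i'=3-i$, and note that $a_i\le u_i$.

We first choose continuous functions $b_{i,m,j}:\cZ\to[0,1]$, for $i=1,2$ and $m,j\ge1$. Their supports are to be compact and pairwise disjoint, with only finitely many meeting any compact set, and we require
\[
\beta_{i,m,j}:=\E[a_iu_{i'}b_{i,m,j}^2]\ge j.
\]
To do this, enumerate the triples $(i,m,j)$, and take compact sets $K_t\subset\operatorname{int}K_{t+1}$ covering $\cZ$. At step $t$, remove $K_t$ and the earlier supports from $\cZ$. The measure $a_iu_{i'}\,dP_Z$ is finite on compact sets and has infinite mass. The remaining open set therefore contains a compact set of mass at least $j$, and Urysohn's lemma gives $b_{i,m,j}$. The functions
\[
s_{i,m}=\frac{a_i}{m}\sum_{j\ge1}b_{i,m,j}
\]
are then continuous, with $0\le s_{i,m}\le a_i/m$.

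Let $(h_m)$ list a countable uniformly dense subset of $C_c(\cZ)$, the continuous functions of compact support, with every member repeated infinitely often. We construct functions $f_{1,1},f_{2,1},f_{1,2},f_{2,2},\dots$, in this order, so that for all indices
\begin{equation}\label{eq:features}
f_{i,m}-s_{i,m}\in C_c(\cZ),\qquad |f_{i,m}-h_m|\le\frac{2u_i}{m},\qquad \Cov(f_{1,m},f_{2,p})=0.
\end{equation}
The first property bounds $|f_{i,m}|$ by a constant multiple of $a_i$, so the covariances exist.

Start with $f_{1,1}=h_1+s_{1,1}$. Suppose that $f_{i,m}$ is next, and that the functions already chosen on the other side are $f_{i',1},\dots,f_{i',N}$. For $p\le N$ put
\[
c_{p,j}=\frac{p\,u_i\,b_{i',p,j}}{\beta_{i',p,j}}\in C_c(\cZ),\qquad\text{so that}\qquad 0\le c_{p,j}\le\frac{p\,u_i}{j}.
\]
For large $j$ and all $p,q\le N$, the function $f_{i',q}$ equals $s_{i',q}$ on the support of $c_{p,j}$, and hence $\E[c_{p,j}f_{i',q}]=\delta_{pq}$. Also $\E c_{p,j}\le p\,\E u_i/j\to0$. The $N\times N$ matrix with entries $\Cov(c_{p,j},f_{i',q})$ thus tends to the identity as $j\to\infty$. For large $j$ we can therefore find coefficients $t_{p,j}$, bounded in $j$, such that
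\[
h_m+s_{i,m}+\sum_{p\le N}t_{p,j}c_{p,j}
\]
is uncorrelated with $f_{i',1},\dots,f_{i',N}$. Take this function as $f_{i,m}$, with $j$ so large that the last sum is at most $u_i/m$ in absolute value. This gives \eqref{eq:features}.

Choose $\varepsilon_{i,m}>0$ with $\varepsilon_{i,m}|f_{i,m}|\le2^{-m-1}a_i$, and let $\Phi_i=(\varepsilon_{i,m}f_{i,m})_{m\ge1}$. This is a continuous map into $\ell^2$ with $\|\Phi_i\|\le a_i/2$, and the cross-covariance of $\Phi_1$ and $\Phi_2$ is zero. Suppose that a signed measure $\nu$ on $\cZ$ has $\int u_i\,d|\nu|<\infty$ and $\int\Phi_i\,d\nu=0$. By \eqref{eq:features},
\[
\Big|\int h_m\,d\nu\Big|\le\frac2m\int u_i\,d|\nu|.
\]
Each $h_m$ recurs infinitely often, so all these integrals vanish, and $\nu=0$.

Finally, let $k$ be the kernel with feature map
\[
\phi(z,e)=\Big(\Phi_1(z),\ e\,\Phi_1(z),\ e\sqrt{d_1(z)^2-2\|\Phi_1(z)\|^2}\Big),
\]
and define $l$ in the same way from $\Phi_2$ and $d_2$. Statements 2 and 3 hold, with $\Phi_i$ identified with $(\Phi_i,0,0)$. Let $\nu$ satisfy the hypotheses of \eqref{eq:inj} with $r=r_1$, and let $\nu_\pm$ be its restrictions to the two copies of $\cZ$. Both $\nu_++\nu_-$ and $\nu_+-\nu_-$ annihilate $\Phi_1$, so both vanish. The same argument applies to $l$, which proves statement 1. The last assertion follows from statement 3, because $X$ and $Y$ are conditionally independent given $Z$.
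\end{proof}

We can now say when the covariance operator detects dependence. Part 1 of the next theorem is the argument of \cite[Lemma 3.8]{Lyons} and \cite{Gretton}, with the moments of the auxiliary measures made explicit. Part 2 shows that the resulting condition admits no weakening.

\begin{thm}[Characteristic kernels and the covariance operator]\label{thm:operator}
Let $r,s\ge1$, and let $D_1,D_2$ be nonnegative random variables with $\E D_1^r$, $\E D_2^s$ and $\E[D_1D_2]$ finite. Consider the condition
\begin{equation}\label{eq:cross}
\E[D_1D_2^s]<\infty\qquad\text{or}\qquad\E[D_1^rD_2]<\infty.
\end{equation}
\begin{enumerate}
\item Suppose that \eqref{eq:cross} holds. If $k$ is $r$-characteristic, $l$ is $s$-characteristic, and $(\|\phi(X)\|,\|\psi(Y)\|)$ has the law of $(D_1,D_2)$, then $C_{YX}=0$ iff $\theta=0$.
\item Suppose that \eqref{eq:cross} fails and $D_1,D_2>0$. Then there are a continuous $r$-injective kernel $k$, a continuous $s$-injective kernel $l$, and dependent variables $X,Y$ such that $(\|\phi(X)\|,\|\psi(Y)\|)$ has the law of $(D_1,D_2)$ and $C_{YX}=0$.
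\end{enumerate}
\end{thm}

\begin{proof}
For part 1, only the forward implication needs proof. Let $C_{YX}=0$, and assume by symmetry that $\E[D_1D_2^s]<\infty$. For $f\in\cF$, set $\nu_f(B)=\int f(x)\mathbb{I}_B(y)\,d\theta(x,y)$. This finite signed measure has total mass zero, since the marginals of $\theta$ vanish. Moreover,
\[
\int\|\psi\|^s\,d|\nu_f|\le\|f\|\big(\E[D_1D_2^s]+\E D_1\,\E D_2^s\big)<\infty,\qquad\int\psi\,d\nu_f=C_{YX}f=0.
\]
Hence $\nu_f=0$ for every $f$. It follows that for each measurable $B$, the measure $\theta(\cdot\times B)$ has zero embedding in $\cF$. It has total mass zero and its variation is dominated by $2P_X$, so it vanishes by \eqref{eq:inj}. Thus $\theta$ is zero on rectangles, and $\theta=0$.

For part 2, apply Proposition \ref{prop:construction} with $\cZ=(0,\infty)^2$, $Z=(D_1,D_2)$, $a_i(z)=d_i(z)=z_i$ and $(r_1,r_2)=(r,s)$.
\end{proof}

Condition \eqref{eq:cross} is automatic for bounded kernels, and also when $r=1$ or $s=1$. For $r=s=2$, H\"older's inequality gives it when $k(X,X)$ and $l(Y,Y)$ have moments of order $3/2$.

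This order cannot be lowered, even for a single continuous kernel on $\mathbb{R}$. Apply Proposition \ref{prop:construction} on $\cZ=\{1,2,\dots\}$, with $\Pr(Z=j)\propto j^{-5/2}$, $a_i(j)=d_i(j)=\sqrt j$ and $r_i=2$. Identify the disjoint union of the two countable domains with $\mathbb{Z}$, so that $\phi$ and $\psi$ together form a feature map $\mathbb{Z}\to\cF\oplus\cG$. Extend this map to $\mathbb{R}$ by linear interpolation, and append the feature map of a Gaussian kernel multiplied by $\operatorname{dist}(x,\mathbb{Z})$. The resulting kernel $\kappa$ is $2$-injective: the appended component forces a measure with zero embedding to be concentrated on $\mathbb{Z}$, where the other two components force it to vanish. We obtain dependent real variables with $C_{YX}=0$, for which $\kappa(X,X)$ and $\kappa(Y,Y)$ have all moments of order below $3/2$. In particular, \cite[Theorem 3.11]{Lyons} does not extend to semimetrics of strong negative type in the sense of \cite{SSGF}. The extension suggested in \cite[Remark 1]{DFG} needs an additional hypothesis, such as the stronger characteristic property used in their Proposition 2.

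\medskip
We turn to the test. Let $(X_i,Y_i)_{i\le n}$ be an i.i.d.\ sample, and let $\bar\phi,\bar\psi$ be the sample means of the features. For a permutation $\sigma$ of $\{1,\dots,n\}$, put
\[
T_n(\sigma)=\Big\|\sum_{i=1}^n\big(\psi(Y_{\sigma(i)})-\bar\psi\big)\otimes\phi(X_i)\Big\|,\qquad T_n=T_n(\mathrm{id}).
\]
Then $T_n^2/n^2$ is the usual biased empirical HSIC. Let $p_n$ be the proportion of permutations with $T_n(\sigma)\ge T_n$. Fix $\alpha\in(0,1)$. The permutation test rejects independence when $p_n\le\alpha$, and has level $\alpha$ by exchangeability. It is \emph{consistent against} $P_{XY}$ if $\Pr(p_n\le\alpha)\to1$.

Write $\E_\sigma$ for the average over permutations. For any $f_i\in\cF$ and $g_i\in\cG$,
\begin{equation}\label{eq:perm}
\E_\sigma\Big\|\sum_i(g_{\sigma(i)}-\bar g)\otimes f_i\Big\|^2
=\frac{\sum_i\|f_i-\bar f\|^2\sum_i\|g_i-\bar g\|^2}{n-1}
\le\frac{\sum_i\|f_i\|^2\sum_i\|g_i\|^2}{n-1}.
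\end{equation}
To check this, centre both sequences and expand the square. With $G=\sum_i\|g_i\|^2$, the average $\E_\sigma\langle g_{\sigma(i)},g_{\sigma(j)}\rangle$ is then $G/n$ for $i=j$, and $-G/(n(n-1))$ otherwise.

On the standard class, \eqref{eq:perm} keeps the permuted statistics at order $\sqrt n$, whatever the joint distribution. Sums with infinite variance cannot stay at that scale. This fact is classical for real summands \cite{Esseen}, and we include a proof in Hilbert space.

\begin{prop}[Spread of sums with infinite variance]\label{prop:spread}
Let $S_n$ be a sum of $n$ independent copies of a random element $\xi$ of a separable Hilbert space, with $\E\|\xi\|^2=\infty$. Then for every $R>0$,
\[
\sup_h\Pr\big(\|S_n-h\|\le R\sqrt n\big)\to0.
\]
\end{prop}

\begin{proof}
Let primes denote independent copies, and set $\eta=\xi-\xi'$. Fubini's theorem gives $\E\|\eta\|^2=\infty$. The function $\chi(t)=\E\cos\langle t,\eta\rangle=|\E e^{\mathrm{i}\langle t,\xi\rangle}|^2$ takes values in $[0,1]$. Let $\Pi$ be an orthogonal projection of finite rank, and let $\gamma$ be a standard Gaussian vector in its range. For every $h$,
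\begin{align*}
\Pr\big(\|S_n-h\|\le R\sqrt n\big)^2&\le\Pr\big(\|S_n-S_n'\|\le2R\sqrt n\big)\\
&\le e^{2R^2}\,\E e^{-\|\Pi(S_n-S_n')\|^2/(2n)}
=e^{2R^2}\,\E\big[\chi(\gamma/\sqrt n)^n\big].
\end{align*}
For $L>0$ put $\Sigma=\E[\Pi\eta\otimes\Pi\eta\;\mathbb{I}\{\|\eta\|\le L\}]$. For $t$ in the range of $\Pi$, restriction to the event $\|\eta\|\le L$ gives $\liminf_n n(1-\chi(t/\sqrt n))\ge\langle t,\Sigma t\rangle/2$. Since $\chi^n\le e^{-n(1-\chi)}\le1$, we obtain
\[
\limsup_n\E\big[\chi(\gamma/\sqrt n)^n\big]\le\E e^{-\langle\gamma,\Sigma\gamma\rangle/2}=\det(I+\Sigma)^{-1/2}\le(1+\operatorname{tr}\Sigma)^{-1/2}.
\]
The trace can be made arbitrarily large by the choice of $\Pi$ and $L$.
\end{proof}

This allows us to identify the distributions that the test detects, for any pair of kernels.

\begin{prop}[Consistency against a given distribution]\label{prop:power}
Let $P_X\in\cP_2(k)$ and $P_Y\in\cP_2(l)$. The test is consistent against $P_{XY}$ if and only if
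\[
C_{YX}\ne0\qquad\text{or}\qquad\E[k(X,X)\,l(Y,Y)]=\infty.
\]
\end{prop}

\begin{proof}
Let $\xi_i=(\psi(Y_i)-\mu_Y)\otimes(\phi(X_i)-\mu_X)$ and $S_n=\sum_{i\le n}\xi_i$. The $\xi_i$ are integrable by Cauchy-Schwarz, with mean $C_{YX}$. Since the features have finite second moments,
\[
T_n=\big\|S_n-n(\bar\psi-\mu_Y)\otimes(\bar\phi-\mu_X)\big\|=\|S_n\|+O_P(1).
\]
The ratio of $1+\|\phi(x)-\mu_X\|^2$ to $1+k(x,x)$ is bounded above and away from zero, and likewise for $l$. Given the marginal moments, $\E\|\xi_1\|^2$ is therefore finite iff $\E[k(X,X)l(Y,Y)]$ is finite.

If $C_{YX}\neq0$, the law of large numbers gives $T_n/\sqrt n\to\infty$ in probability. If $\E\|\xi_1\|^2=\infty$, Proposition \ref{prop:spread} gives the same conclusion. In either case, by Markov's inequality and \eqref{eq:perm},
\[
p_n\le\frac{\E_\sigma T_n(\sigma)^2}{T_n^2}=\frac{O_P(n)}{T_n^2}\to0\quad\text{in probability.}
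\]

Now let $C_{YX}=0$ and $\E\|\xi_1\|^2<\infty$. If $\phi(X)$ or $\psi(Y)$ is almost surely constant, then $p_n=1$. Otherwise, choose unit vectors $f\in\cF$ and $g\in\cG$ with $\tau^2:=\operatorname{Var}f(X)\operatorname{Var}g(Y)>0$. Then
\[
T_n(\sigma)\ge|W_n(\sigma)|,\qquad W_n(\sigma):=\sum_if(X_i)\big(g(Y_{\sigma(i)})-\langle g,\bar\psi\rangle\big).
\]
We use the permutation central limit theorem \cite{Hajek} in the following form. Suppose that real arrays $(x_{ni})_{i\le n}$ and $(y_{ni})_{i\le n}$ have average $0$ and average square $1$, and that
\[
\frac1{n^2}\sum_{i,j}x_{ni}^2y_{nj}^2\,\mathbb{I}\{|x_{ni}y_{nj}|>\varepsilon\sqrt n\}\to0\qquad\text{for every }\varepsilon>0.
\]
Then $n^{-1/2}\sum_ix_{ni}y_{n\sigma(i)}$ converges in law to $N(0,1)$ for uniform $\sigma$.

The standardized values of $f(X_i)$ and $g(Y_i)$ satisfy this hypothesis almost surely. Indeed, for fixed $L$ and large $n$, the indicator is at most $\mathbb{I}\{|x_{ni}|>L\}+\mathbb{I}\{|y_{nj}|>L\}$; apply the strong law and let $L\to\infty$. Thus the permutation law of $W_n(\sigma)/\sqrt n$ converges to $N(0,\tau^2)$ almost surely. Choose $c>0$ with $\Pr(|N(0,\tau^2)|>c)>\alpha$. With probability tending to one, a proportion greater than $\alpha$ of the permutations have $T_n(\sigma)>c\sqrt n$.

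By the central limit theorem in Hilbert space, $T_n/\sqrt n$ converges in law to $\|\Gamma\|$, where $\Gamma$ is a centred Gaussian element. Such an element charges every ball about the origin. Hence
\[
\liminf_n\Pr(p_n>\alpha)\ge\Pr(\|\Gamma\|<c)>0.\qedhere
\]
\end{proof}

The main result follows, because any dependence that the covariance operator misses forces the product moment to be infinite.

\begin{thm}[Characteristic kernels and consistent tests]\label{thm:test}
Assume that neither domain has the trivial $\sigma$-algebra. The following are equivalent:
\begin{enumerate}
\item $k$ and $l$ are $2$-characteristic;
\item the permutation test is consistent against every $P_{XY}\ne P_XP_Y$ with $\E k(X,X)<\infty$ and $\E l(Y,Y)<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume statement 1, and suppose that the test is not consistent against a distribution with the given marginal moments. By Proposition \ref{prop:power}, $C_{YX}=0$ and $\E[k(X,X)l(Y,Y)]<\infty$. Then
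\[
\E\big[\|\phi(X)\|\,\|\psi(Y)\|^2\big]\le\E\big[(1+k(X,X))\,l(Y,Y)\big]<\infty.
\]
Theorem \ref{thm:operator}, with $r=s=2$, shows that $X$ and $Y$ are independent.

For the converse we use a two-point mixture, as in \cite[Proposition 3.15]{Lyons}. Suppose that distinct $P_0,P_1\in\cP_2(k)$ have the same embedding. Take $y_0,y_1\in\cY$ separated by a measurable set, and let $P_{XY}=\frac12(P_0\otimes\delta_{y_0}+P_1\otimes\delta_{y_1})$. Then $\theta=\frac14(P_0-P_1)\otimes(\delta_{y_0}-\delta_{y_1})\ne0$, while $C_{YX}=0$ and $\E[k(X,X)l(Y,Y)]<\infty$. By Proposition \ref{prop:power}, statement 2 fails. The argument for $l$ is symmetric.
\end{proof}

One might expect the same theorem for each class $\cP_r$, with $r$-characteristic kernels. In fact it holds only for $r=2$.

\begin{thm}[Failure for all other moments]\label{thm:exponent}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item For every $r>2$, there are $r$-characteristic kernels and a dependent distribution with marginals in $\cP_r$ against which the test is not consistent.
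\item There are kernels that are $r$-characteristic for all $r\ge1$, and a dependent distribution with marginals in $\cP_r$ for all $1\le r<2$, against which the test is not consistent.
\end{enumerate}
\end{thm}

\begin{proof}
For part 1, put $t_j=(2^j/j^2)^{1/r}$. Let $(D_1,D_2)$ equal $(t_j,j)$ or $(j,t_j)$, each with probability $2^{-j-1}$, for $j\ge1$. Then $\E D_1^r$, $\E D_2^r$ and $\E[D_1^2D_2^2]$ are finite. With $s=r$, both expectations in \eqref{eq:cross} are at least $\sum_j1/(2j)=\infty$. Apply part 2 of Theorem \ref{thm:operator}, followed by Proposition \ref{prop:power}.

For part 2, we arrange that at certain sample sizes a single observation dominates the statistic, and contributes more after permutation than before. For an integer $N\ge5$ put
\[
N_j=N^{j!},\qquad H_j=N_j^{1/2}N_{j-1}^3=N_j^{1/2+3/j}.
\]
For $j\ge7$ we have $H_j/N_j\le N_j^{-1/14}$. Fix $N$ so large that $\sum_{j\ge7}N_j^{-1/14}<1-\alpha$. On $\cZ=\{0\}\cup\{7,8,\dots\}$, let $\Pr(Z=j)=1/N_j$ for $j\ge7$, so that $\Pr(Z=0)>\alpha$. Define
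\[
(a_1,a_2,d_1,d_2)(j)=
\begin{cases}
(1,1,1,5),&j=0,\\
(1,1,H_j,1),&j\ge7,\ j\equiv0\pmod3,\\
(1,H_j,H_j,H_j),&j\ge7,\ j\equiv1\pmod3,\\
(H_j,1,H_j,H_j),&j\ge7,\ j\equiv2\pmod3.
\end{cases}
\]
Then $\E[a_1a_2]\le2$, and $\E d_i^r<\infty$ for all $r<2$. Since $H_j^2\ge N_j$, we also have $\E[d_1a_2]=\E[a_1d_2]=\infty$. Take the kernels and variables of Proposition \ref{prop:construction}, with $r_1=r_2=1$. The kernels are $r$-characteristic for every $r\ge1$, and $\|\mu_Y\|\le\E a_2/2\le1$.

Let $j\to\infty$ through multiples of $3$. Put $n=N_j$ and $A=N_{j-1}=n^{1/j}$, so that $H_j=A^3\sqrt n$. Let $E_n$ be the event that exactly one of $Z_1,\dots,Z_n$ equals $j$ and all the others are smaller. Then
\[
\Pr(E_n)=(1-\Pr(Z\ge j))^{n-1}\to e^{-1}.
\]
It suffices to prove that $\Pr(p_n>\alpha\mid E_n)\to1$. Relabelling the pairs does not change $p_n$, so we may condition on $Z_n=j$ and $Z_1,\dots,Z_{n-1}<j$. The last pair then has $\|\phi(X_n)\|=H_j$ and $\|\psi(Y_n)\|=1$. The other pairs are i.i.d., with the law of $(X,Y)$ given $Z<j$, and their features have norm at most $A$.

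Under the original distribution,
\[
\E[a_1a_2\,\mathbb{I}\{Z\ge j\}]\le\frac1n+\sum_{i>j}N_i^{-1/14}=O(1/n).
\]
Each of $1$, $\|\Phi_1\|$, $\|\Phi_2\|$ and $\|\Phi_1\|\|\Phi_2\|$ is at most $a_1a_2$. Conditioning on $Z<j$ therefore changes the means of $\Phi_1$, $\Phi_2$ and $\Phi_2\otimes\Phi_1$ by $O(1/n)$. Thus, given $Z<j$, the covariance operator of $(X,Y)$ has norm $O(1/n)$, and the mean $m$ of $\psi(Y)$ satisfies $\|m\|\le1+O(1/n)$. In the conditioned sample, $\|\bar\psi-m\|=O_P(A/\sqrt n)=o_P(1)$.

Set $R(\sigma)=\sum_{i<n}(\psi(Y_{\sigma(i)})-\bar\psi)\otimes\phi(X_i)$, so that
\begin{equation}\label{eq:outlier}
\Big|T_n(\sigma)-H_j\|\psi(Y_{\sigma(n)})-\bar\psi\|\Big|\le\|R(\sigma)\|.
\end{equation}
Applying \eqref{eq:perm} with $f_n=0$ gives $\E_\sigma\|R(\sigma)\|^2\le nA^4=H_j^2/A^2$. For the identity permutation,
\[
R(\mathrm{id})=\sum_{i<n}(\psi(Y_i)-m)\otimes\phi(X_i)+(m-\bar\psi)\otimes\sum_{i<n}\phi(X_i).
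\]
The first sum has i.i.d.\ terms of norm at most $2A^2$, whose mean has norm $O(1/n)$. The second term has norm at most $nA\|m-\bar\psi\|$. Hence $\|R(\mathrm{id})\|=O_P(A^2\sqrt n)=o_P(H_j)$.

With conditional probability tending to one, we therefore have $\|\bar\psi\|\le5/4$ and $\|R(\mathrm{id})\|\le H_j/2$. Then \eqref{eq:outlier} gives $T_n\le11H_j/4$. It also gives $T_n(\sigma)\ge13H_j/4$ whenever $Z_{\sigma(n)}=0$ and $\|R(\sigma)\|\le H_j/2$. By Markov's inequality, the proportion of such permutations is at least
\[
\frac{\#\{i:Z_i=0\}}{n}-\frac4{A^2},
\]
which converges in probability to $\Pr(Z=0)>\alpha$.
\end{proof}

The positive result extends to joint independence of $M\ge2$ variables $X^1,\dots,X^M$, with kernels $k_m$ and feature maps $\phi_m$. The test of \cite{PBSP} uses
\[
T_n=\Big\|\sum_{i=1}^n\bigotimes_{m=1}^M\phi_m(X_i^m)-n\bigotimes_{m=1}^M\bar\phi_m\Big\|,
\]
and compares it with the values $T_n(\sigma)$ obtained by permuting each of the $M$ samples independently. For $M\ge3$, characteristic kernels are insufficient even when bounded \cite[Example 2]{SS}, so we require injectivity on signed measures. No joint moment is assumed, and the population statistic need not exist.

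\begin{thm}[Joint independence under marginal moments]\label{thm:several}
Suppose that each $k_m$ is $2$-injective and has $\inf_xk_m(x,x)>0$. This holds, for example, if $k_m$ is one plus a $2$-characteristic kernel. Then the permutation test is consistent against every distribution that is not the product of its marginals and has $\E k_m(X^m,X^m)<\infty$ for all $m$.
\end{thm}

\begin{proof}
Let $a_m$, $b_m$ and $c_m$ be the averages of the diagonal entries, the off-diagonal entries and all entries of the $m$th Gram matrix. Then $|b_m|\le a_m$, $0\le c_m\le a_m$ and $b_m-c_m=(c_m-a_m)/(n-1)$. Expanding the square, and telescoping $\prod b_m-\prod c_m$, gives
\[
\E_\sigma T_n(\sigma)^2=n\prod_ma_m+n(n-1)\prod_mb_m-n^2\prod_mc_m\le(M+1)\,n\prod_ma_m=O_P(n).
\]
It is thus enough to show that $T_n/\sqrt n\to\infty$ in probability. Replacing each $\bar\phi_m$ by its expectation changes $T_n$ by $O_P(\sqrt n)$. If $\E\prod_mk_m(X^m,X^m)=\infty$, the claim follows from Proposition \ref{prop:spread}.

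Otherwise, let $\theta\neq0$ be the joint distribution minus the product of its marginals. Since the diagonals are bounded below, $|\theta|$ integrates $\prod_m(1+k_m(x_m,x_m))$. By the law of large numbers, $T_n/n\to\|\int\bigotimes_m\phi_m\,d\theta\|$. Suppose that this limit is zero, so that $\int\prod_mh_m(x_m)\,d\theta=0$ whenever each $h_m$ belongs to the RKHS of $k_m$. We replace these functions by indicators, one at a time. At step $m$, with $h_j$ an indicator for $j<m$ and an RKHS function for $j>m$, the finite signed measure
\[
B\mapsto\int\mathbb{I}_B(x_m)\prod_{j\ne m}h_j(x_j)\,d\theta
\]
integrates $\|\phi_m\|^2$ and has zero embedding. It therefore vanishes. After $M$ steps $\theta$ is zero on all rectangles, a contradiction.
\end{proof}

Two consequences deserve emphasis. First, a consistent test and a population statistic that characterizes independence are different things. For the kernel $\kappa$ on $\mathbb{R}$ constructed above, there are dependent variables with zero HSIC, and yet the test rejects their independence with probability tending to one. Second, the marginal moments in Theorem \ref{thm:test} cannot be replaced by moments of lower order, even for kernels that are characteristic to every distribution with a Bochner mean embedding. Our results on testing concern the biased statistic, whose representation as the norm of a sum is used throughout, and we make no claim about the test based on the unbiased estimator.

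\end{document}
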